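\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\skn}{\sum_{k=1}^n}
\newcommand{\fh}{\widehat{f}_n}
\newcommand{\ft}{\widetilde{f}_n}
\newcommand{\fc}{\check{f}_n}
\newcommand{\gh}{\widehat{g}_n}
\newcommand{\liml}{\xrightarrow{\ \mathcal{D}\ }}

\begin{document}

\title[Estimation of a regression derivative: a short proof]
{Recursive estimation of the derivative of the regression function:
a short proof of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

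\begin{abstract}
This note gives a short proof of the limit theorems of Bercu, Capderou and
Durrieu for the derivatives of three recursive kernel estimators of a regression
function. A change of response reduces the error of each estimator to one
average of independent real random variables. Almost sure convergence and
asymptotic normality then follow from the theorems of Kolmogorov and Lindeberg.
The proof uses no martingale and no covariance matrix, and it removes the
assumption that the noise has a moment of order greater than two.
\end{abstract}

\maketitle

\section{Introduction}

An oyster exposed to a pollutant changes the speed at which it opens and closes
its shell. Monitoring coastal water through this reaction amounts to estimating
the derivative of a regression function from a long stream of measurements,
preferably by a method that can be updated at each new one. This application led
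\citet{BCD16} to differentiate three recursive versions of the estimator of
\citet{Nad64} and \citet{Wat64}. Their main result is that the three derivatives
are asymptotically normal, with explicit variances. They also obtain almost sure
convergence.

The limit theory of kernel regression is classical. Asymptotic normality is
treated by \citet{Sch72} for the Nadaraya--Watson estimator, and by
\citet{RT92}, \citet{MPS09} and \citet{Sla16} for recursive estimators. On
non-recursive estimation of derivatives, see \citet{MM89}. The work closest to
this note is \citet{BCD16}, followed by its journal version \citep{BCD19} and by
\citet{BS23}, who give a central limit theorem for multivariate recursive
derivative estimators. We know the last two papers only through their abstracts,
and all comparisons below refer to the 2016 text. There, the three estimators are
linearized separately, which produces martingales of dimensions two, four and
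six. Each requires a limiting covariance matrix and a Lindeberg condition, the
latter being derived from moments of order $p>2$.

The aim of this note is to replace these three arguments by one scalar argument.
Instead of expanding each estimator in the original data, we change the response.
For the Nadaraya--Watson estimator we subtract the constant $f(x)$. This leaves
the derivative unchanged and makes the fluctuations of the denominator
negligible, so that no joint limit law is needed. For the estimator weighted by
the inverse design density, we move the weight into the response near $x$ and
bound the distant observations in $L^1$. The outcome is a single almost sure
expansion, Lemma~\ref{L-EXP}, which serves for all three estimators and both
theorems. The Lindeberg condition is checked once, without higher moments.

The individual tools are not new. The computation of the mean and variance of a
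kernel goes back at least to \citet{Par62}, and strong laws for independent
summands have long been applied to recursive kernel estimators, as in
\citet{Dev79}. Centering the response at $f(x)$ is a standard device when $f$
itself is estimated. It appears, for instance, in recursion (4) of \citet{MPS09}.

Section~\ref{sec:E} defines the estimators and Section~\ref{sec:TR} states the
results. Appendix~\ref{AppA} proves almost sure convergence and
Appendix~\ref{AppB} proves asymptotic normality. Since the estimators are
unchanged, we refer to \citet{BCD16} for simulations and field data.

\section{Recursive estimation of the derivative}
\label{sec:E}

We observe $(X_n,Y_n)$ for $n\geq 1$, where
\begin{equation}
Y_n=f(X_n)+\veps_n
\end{equation}
and the $X_n$ are independent real random variables with common density $g$.
Given a kernel $K$ and an exponent $0<\alpha<1$, put
\[
h_k=k^{-\alpha},\qquad
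K_k(t)=\frac{1}{h_k}K\Bigl(\frac{t}{h_k}\Bigr),\qquad
\gh(t)=\frac1n\skn K_k(t-X_k).
\]
The recursive Nadaraya--Watson estimator is
\begin{equation}
\fh(t)=\frac{1}{n\,\gh(t)}\skn Y_kK_k(t-X_k).
\end{equation}
If $g$ is known, one may also use the recursive forms of the estimators of
\citet{Joh82} and \citet{WJ95}, namely
\begin{equation}
\ft(t)=\frac{1}{n\,g(t)}\skn Y_kK_k(t-X_k),
\qquad
\fc(t)=\frac1n\skn \frac{Y_k}{g(X_k)}K_k(t-X_k).
\end{equation}
At a point $x$ where $g(x)>0$, the value $f'(x)$ is estimated by $\fh'(x)$,
$\ft'(x)$ or $\fc'(x)$. When $\gh(x)=0$, we set $\fh'(x)=0$. Note that
$g(X_k)>0$ almost surely.

\section{Theoretical results}
\label{sec:TR}

We work under the hypotheses of \citet{BCD16}.

\begin{itemize}
\item[$(\cA_1)$] $K$ is a symmetric, differentiable probability density. Both $K$
and $K'$ are bounded, $\int_\dR u^4\bigl(K(u)+|K'(u)|\bigr)du<\infty$, and
\[
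\int_\dR K'(u)\,du=0,\qquad \int_\dR uK'(u)\,du=-1,\qquad
\int_\dR u^2K'(u)\,du=0.
\]
\item[$(\cA_2)$] $f$ and $g$ are twice differentiable, and they are bounded
together with their first two derivatives.
\item[$(\cA_3)$] The $\veps_n$ are independent and identically distributed, with
mean zero and finite variance $\sigma^2$. The sequence $(\veps_n)$ is
independent of $(X_n)$.
\end{itemize}

We begin with strong consistency, which is their Theorem 3.1.

\begin{thm}
\label{T-AS}
Let $(\cA_1)$--$(\cA_3)$ hold, let $0<\alpha<1/3$, and let $g(x)>0$. Then
$\fh'(x)$, $\ft'(x)$ and $\fc'(x)$ all converge almost surely to $f'(x)$.
\end{thm}

\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

The main result is their Theorem 3.2, stated here without its extra hypothesis
that $\dE|\veps_1|^p<\infty$ for some $p>2$. Write $\xi^2=\int_\dR K'(u)^2\,du$.

\begin{thm}
\label{T-CLT}
Let $(\cA_1)$--$(\cA_3)$ hold, let $1/5<\alpha<1/3$, and let $g(x)>0$. Then
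\begin{align}
\sqrt{nh_n^3}\,\bigl(\fh'(x)-f'(x)\bigr)&\liml
\cN\Bigl(0,\frac{\xi^2\sigma^2}{(1+3\alpha)g(x)}\Bigr),\label{CLT1}\\
\sqrt{nh_n^3}\,\bigl(\ft'(x)-f'(x)\bigr)&\liml
\cN\Bigl(0,\frac{\xi^2(f^2(x)+\sigma^2)}{(1+3\alpha)g(x)}\Bigr),\label{CLT2}\\
\sqrt{nh_n^3}\,\bigl(\fc'(x)-f'(x)\bigr)&\liml
\cN\Bigl(0,\frac{\xi^2(f^2(x)+\sigma^2)}{(1+3\alpha)g(x)}\Bigr).\label{CLT3}
\end{align}
\end{thm}

\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

\begin{rem}
From $(\cA_2)$, the proofs use only that $f$ and $g$ are bounded Borel functions
which are twice differentiable near $x$. They therefore also cover the uniform
design on $[0,1]$ at interior points.
\end{rem}

\begin{rem}
The summands of $\fc'(x)$ may have infinite variance, which is why we treat
distant observations in $L^1$. Take $\sigma>0$, the standard Gaussian density
$g$, and the logistic kernel $K(u)=e^{-u}/(1+e^{-u})^2$. These choices are
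allowed by $(\cA_1)$--$(\cA_3)$. Since $|K'(u)|\sim e^{-|u|}$ at infinity, for
every $k$,
\[
\dE\Bigl[\Bigl(\frac{\veps_k}{g(X_k)}K_k'(x-X_k)\Bigr)^2\Bigr]
=\sigma^2\int_\dR\frac{K_k'(x-t)^2}{g(t)}\,dt=\infty .
\]
The square integrability used in (A.20) of \citet{BCD16} fails in this example.
The proofs below show that their theorems hold nonetheless.
\end{rem}

\appendix

\section{Proof of the almost sure convergence}
\label{AppA}

We use two textbook facts \citep[Section 2.5]{Dur19}. Let $0<c_n\uparrow\infty$.
\emph{Kronecker's lemma} says that $\skn z_k=o(c_n)$ whenever the real series
$\sum z_k/c_k$ converges. \emph{Kolmogorov's strong law} says that
$\skn(Z_k-\dE Z_k)=o(c_n)$ a.s.\ whenever the $Z_k$ are independent and
$\sum\operatorname{Var}(Z_k)/c_k^2<\infty$.

In both appendices, we fix a point $x$ with $g(x)>0$ and exponents
\[
0\leq\beta<\alpha<1/3 .
\]
We shall take $\beta=0$ for Theorem~\ref{T-AS} and $\beta=(1-3\alpha)/2$ for
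Theorem~\ref{T-CLT}. By a \emph{response} we mean a sequence
\[
W_k=a(X_k)+b(X_k)\veps_k,
\]
where $a$ and $b$ are bounded Borel functions, twice differentiable near $x$. To
a response we attach the functions $m=ag$ and $v=(a^2+\sigma^2b^2)g$, as well as
\[
S_n(t)=\frac1n\skn W_kK_k(t-X_k),\qquad M_n=S_n'(x)-\dE S_n'(x).
\]

\begin{lem}
\label{L-AS}
For every response, almost surely,
\[
S_n(x)=m(x)+o(n^{-\beta}),\qquad
S_n'(x)=m'(x)+M_n+o(n^{-\beta}),\qquad M_n\to0 .
\]
\end{lem}

\begin{proof}
For $j\in\{0,1\}$, the variable $S_n^{(j)}(x)$ is the average of the independent
variables $Z_{k,j}=W_kK_k^{(j)}(x-X_k)$, $k\leq n$. There is a constant $C$ such
that
\[
|m(x-s)-m(x)+s\,m'(x)|\leq Cs^2\qquad\text{for all } s\in\dR .
\]
This follows from Taylor's formula for small $s$, and from the boundedness of $m$
for the other $s$. Taking $s=h_ku$ and using the moments of $K$ and $K'$ in
$(\cA_1)$, we get
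\begin{equation}
\label{MEAN}
\dE Z_{k,j}=h_k^{-j}\int_\dR m(x-h_ku)K^{(j)}(u)\,du=m^{(j)}(x)+O(h_k).
\end{equation}
Next, $v$ is bounded and continuous at $x$, and $K^{(j)}$ is bounded and
integrable. By dominated convergence,
\begin{equation}
\label{SECOND}
h_k^{2j+1}\,\dE Z_{k,j}^2=\int_\dR v(x-h_ku)K^{(j)}(u)^2\,du
\longrightarrow v(x)\int_\dR K^{(j)}(u)^2\,du .
\end{equation}
Averaging \eqref{MEAN} gives $\dE S_n^{(j)}(x)=m^{(j)}(x)+O(n^{-\alpha})$, and
this error is $o(n^{-\beta})$. It remains to apply Kolmogorov's strong law, with
$c_n=n^{1-\beta}$ for $j=0$ and $c_n=n$ for $j=1$. By \eqref{SECOND}, the terms
of the two variance series are $O(k^{\alpha+2\beta-2})$ and $O(k^{3\alpha-2})$.
Both series converge because $\alpha+2\beta<3\alpha<1$.
\end{proof}

\begin{lem}
\label{L-EXP}
Let $f_n$ be one of $\fh$, $\ft$, $\fc$. There are a response and random
variables $\gamma_n$ such that, almost surely, $\gamma_n\to g(x)$ and
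\begin{equation}
\label{EXP}
\gamma_n\bigl(f_n'(x)-f'(x)\bigr)=M_n+o(n^{-\beta}).
\end{equation}
This response has $v(x)=\sigma^2g(x)$ in the case of $\fh$, and
$v(x)=(f^2(x)+\sigma^2)g(x)$ in the other two cases.
\end{lem}

\begin{proof}
Functions displayed without an argument are evaluated at $x$.

\smallskip
\emph{The estimator $\fh$.} Lemma~\ref{L-AS} for the response $W_k=1$ shows that,
almost surely, $\gh(x)=g(x)+o(n^{-\beta})$ and $\gh'(x)\to g'(x)$. In particular
$\gh(x)>0$ for large $n$. Now take $W_k=Y_k-f(x)$, for which $m(x)=0$ and
$m'(x)=f'(x)g(x)$. Differentiating $\fh(t)=f(x)+S_n(t)/\gh(t)$ at $t=x$ gives
\[
\gh\,(\fh'-f')=(S_n'-m')-f'\,(\gh-g)-\frac{\gh'}{\gh}\,S_n .
\]
Since $m(x)=0$, Lemma~\ref{L-AS} gives $S_n(x)=o(n^{-\beta})$. The last two terms
are thus $o(n^{-\beta})$ and the first is $M_n+o(n^{-\beta})$. This is
\eqref{EXP} with $\gamma_n=\gh(x)$.

\smallskip
\emph{The estimator $\ft$.} Take $W_k=Y_k$. Then $\ft-f=(S_n-m)/g$ near $x$, so
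\[
g\,(\ft'-f')=(S_n'-m')-\frac{g'}{g}\,(S_n-m),
\]
and Lemma~\ref{L-AS} gives \eqref{EXP} with $\gamma_n=g(x)$.

\smallskip
\emph{The estimator $\fc$.} Choose $\delta>0$ such that $g\geq g(x)/2$ on
$I=[x-\delta,x+\delta]$. Take $W_k=b(X_k)Y_k$, where $b(t)=g(x)/g(t)$ on $I$ and
$b=0$ elsewhere. Then $m(t)=g(x)f(t)$ on $I$, and
\[
g\,(\fc'-f')=(S_n'-m')+\frac{g}{n}\skn R_k,
\qquad R_k=\frac{Y_k}{g(X_k)}K_k'(x-X_k)\ind_{\{X_k\notin I\}} .
\]
In $\dE|R_k|$, the density of $X_k$ cancels the denominator. With
$A=\sup|f|+\sigma$,
\[
\dE|R_k|\leq\frac{A}{h_k}\int_{|u|>\delta/h_k}|K'(u)|\,du
\leq\frac{Ah_k}{\delta^2}\int_\dR u^2|K'(u)|\,du .
\]
As $\beta<\alpha$, the series $\sum|R_k|/k^{1-\beta}$ has finite expectation, so
it converges almost surely. Kronecker's lemma yields
$n^{-1}\skn R_k=o(n^{-\beta})$, and Lemma~\ref{L-AS} gives \eqref{EXP} with
$\gamma_n=g(x)$.

\smallskip
Finally, $(a(x),b(x))$ equals $(0,1)$ in the first case and $(f(x),1)$ in the
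other two, which gives the stated values of $v(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-AS}]
Take $\beta=0$ in \eqref{EXP}, and recall that $M_n\to0$ and
$\gamma_n\to g(x)>0$ almost surely.
\end{proof}

\section{Proof of the asymptotic normality}
\label{AppB}

We use \emph{Lindeberg's theorem} \citep[Section 3.4]{Dur19} in the following
form. Let the $D_k$ be independent, centered and square integrable, and let
$s_n>0$. If, for every $\eta>0$,
\[
\frac1{s_n^2}\skn\dE D_k^2\to\tau^2
\qquad\text{and}\qquad
\frac1{s_n^2}\skn\dE\bigl[D_k^2\ind_{\{|D_k|>\eta s_n\}}\bigr]\to0,
\]
then $s_n^{-1}\skn D_k$ converges in distribution to $\cN(0,\tau^2)$. The case
$\tau=0$ is Chebyshev's inequality.

\begin{lem}
\label{L-CLT}
For every response,
\[
\sqrt{nh_n^3}\,M_n\liml\cN\Bigl(0,\frac{\xi^2v(x)}{1+3\alpha}\Bigr).
\]
\end{lem}

\begin{proof}
The left side is $s_n^{-1}\skn D_k$, where $D_k=Z_{k,1}-\dE Z_{k,1}$ and
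$s_n^2=n/h_n^3=n^{1+3\alpha}$. By \eqref{MEAN} and \eqref{SECOND},
$\dE D_k^2=k^{3\alpha}(\xi^2v(x)+o(1))$. The first condition therefore holds with
$\tau^2=\xi^2v(x)/(1+3\alpha)$.

For the second, note that $a$, $b$ and the means $\dE Z_{k,1}$ are bounded.
Hence, for some constant $C_0$,
\[
|D_k|\leq U_kV_k,\qquad U_k=C_0(1+|\veps_k|),\qquad V_k=1+|K_k'(x-X_k)| ,
\]
and $U_k$ is independent of $V_k$. By the boundedness of $K'$, and by
\eqref{SECOND} for the response $W_k=1$, there is a constant $C_1$ such that
$V_k\leq C_1h_n^{-2}$ and $\dE V_k^2\leq C_1h_n^{-3}$ whenever $k\leq n$. Thus
$|D_k|>\eta s_n$ forces $C_1U_k>\eta s_nh_n^2=\eta\sqrt{nh_n}$. By independence,
\[
\frac1{s_n^2}\skn\dE\bigl[D_k^2\ind_{\{|D_k|>\eta s_n\}}\bigr]
\leq C_1\,\dE\bigl[U_1^2\ind_{\{C_1U_1>\eta\sqrt{nh_n}\}}\bigr].
\]
The right side tends to zero because $\dE U_1^2<\infty$ and $nh_n\to\infty$.
\end{proof}

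\begin{proof}[Proof of Theorem~\ref{T-CLT}]
Take $\beta=(1-3\alpha)/2$. Then $n^\beta=\sqrt{nh_n^3}$, and the hypothesis
$1/5<\alpha<1/3$ says exactly that $0<\beta<\alpha$. For each of the three
estimators, \eqref{EXP} becomes
\[
\gamma_n\sqrt{nh_n^3}\,\bigl(f_n'(x)-f'(x)\bigr)=\sqrt{nh_n^3}\,M_n+o(1)
\qquad\text{a.s.}
\]
Since $\gamma_n\to g(x)>0$, Lemma~\ref{L-CLT} and Slutsky's lemma give
\[
\sqrt{nh_n^3}\,\bigl(f_n'(x)-f'(x)\bigr)\liml
\cN\Bigl(0,\frac{\xi^2v(x)}{(1+3\alpha)g^2(x)}\Bigr).
\]
Inserting the values of $v(x)$ from Lemma~\ref{L-EXP} yields \eqref{CLT1},
\eqref{CLT2} and \eqref{CLT3}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bercu et al.(2016)]{BCD16}
Bercu, B., Capderou, S. and Durrieu, G. (2016), `Nonparametric estimation of the
derivative of the regression function: application to sea shores water quality',
arXiv:1606.06033.

\bibitem[Bercu et al.(2019)]{BCD19}
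Bercu, B., Capderou, S. and Durrieu, G. (2019), `Nonparametric recursive
estimation of the derivative of the regression function with application to sea
shores water quality', \emph{Stat. Inference Stoch. Process.} \textbf{22}, 17--40.

\bibitem[Bouzebda and Slaoui(2023)]{BS23}
Bouzebda, S. and Slaoui, Y. (2023), `Nonparametric recursive estimation for
multivariate derivative functions by stochastic approximation method',
\emph{Sankhy\=a A} \textbf{85}, doi:10.1007/s13171-021-00272-1.

\bibitem[Devroye(1979)]{Dev79}
Devroye, L. (1979), `On the pointwise and the integral convergence of recursive
kernel estimates of probability densities', \emph{Utilitas Math.} \textbf{15},
113--128.

\bibitem[Durrett(2019)]{Dur19}
Durrett, R. (2019), \emph{Probability: Theory and Examples}, 5th edn, Cambridge
University Press.

\bibitem[Johnston(1982)]{Joh82}
Johnston, G. J. (1982), `Probabilities of maximal deviations for nonparametric
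regression function estimates', \emph{J. Multivariate Anal.} \textbf{12},
402--414.

\bibitem[Mack and M\"uller(1989)]{MM89}
Mack, Y. P. and M\"uller, H.-G. (1989), `Derivative estimation in nonparametric
regression with random predictor variable', \emph{Sankhy\=a A} \textbf{51},
59--72.

\bibitem[Mokkadem et al.(2009)]{MPS09}
Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), `Revisiting R\'ev\'esz's
stochastic approximation method for the estimation of a regression function',
\emph{ALEA} \textbf{6}, 63--114, arXiv:0812.3973.

\bibitem[Nadaraya(1964)]{Nad64}
Nadaraya, E. A. (1964), `On estimating regression', \emph{Theory Probab. Appl.}
\textbf{9}, 141--142.

\bibitem[Parzen(1962)]{Par62}
Parzen, E. (1962), `On estimation of a probability density function and mode',
\emph{Ann. Math. Statist.} \textbf{33}, 1065--1076.

\bibitem[Roussas and Tran(1992)]{RT92}
Roussas, G. G. and Tran, L. T. (1992), `Asymptotic normality of the recursive
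kernel regression estimate under dependence conditions', \emph{Ann. Statist.}
\textbf{20}, 98--120.

\bibitem[Schuster(1972)]{Sch72}
Schuster, E. F. (1972), `Joint asymptotic distribution of the estimated
regression function at a finite number of distinct points',
\emph{Ann. Math. Statist.} \textbf{43}, 84--88.

\bibitem[Slaoui(2016)]{Sla16}
Slaoui, Y. (2016), `Optimal bandwidth selection for semi-recursive kernel
regression estimators', arXiv:1607.00963.

\bibitem[Wand and Jones(1995)]{WJ95}
Wand, M. P. and Jones, M. C. (1995), \emph{Kernel Smoothing}, Chapman and Hall.

\bibitem[Watson(1964)]{Wat64}
Watson, G. S. (1964), `Smooth regression analysis', \emph{Sankhy\=a A}
\textbf{26}, 359--372.

\end{thebibliography}

\end{document}
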